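\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\kl}{kl}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bR}{\bar{R}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\tbp}{\textit{TBP}\xspace}
\newcommand{\mtbp}{\textit{MTBP}\xspace}
\newcommand{\utbp}{\textit{UTBP}\xspace}
\newcommand{\ctbp}{\textit{CTBP}\xspace}
\newcommand{\Unif}{\texttt{Uniform}\xspace}
\newcommand{\Search}{\texttt{Search}\xspace}
\newcommand{\Refine}{\texttt{Refine}\xspace}
\newcommand{\Uni}{\texttt{Unimodal}\xspace}
\newcommand{\Con}{\texttt{Concave}\xspace}

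\title{A Short Proof of the Minimax Rates for the\\ Thresholding Bandit Problem under Shape Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Thresholding Bandit Problem} (\tbp), a learner has $T$ samples with which to decide which of $K$ arms have a mean above a threshold, and pays the largest gap among the arms it gets wrong. Cheshire, M\'enard and Carpentier showed that the minimax expected regret has order (i) $\sqrt{K\log K/T}$ for arbitrary means, (ii) $\sqrt{\log K/T}$ for monotone means, (iii) $\sqrt{K/T}$ for unimodal means and (iv) $\sqrt{\log\log K/T}$ for concave means. We give a short, self-contained proof of all four rates. The upper bounds are proved directly in expectation, and the three structured cases use the same two tools: exponential weights to locate a crossing of the threshold, and a knockout tournament to locate a peak. In the concave case the tournament is played between uniformly random points. Up to the sampling error, each round multiplies the expected suboptimality by at most $2/3$, which is just enough to find the peak at rate $1/\sqrt T$. The four lower bounds follow from one inequality.
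\end{abstract}

\section{Introduction}

In a stochastic bandit problem, information about $K$ unknown distributions, the arms, is gathered one sample at a time. The Thresholding Bandit Problem \citep{chen14,locatelli16} asks for the set of arms whose mean is above a level $\tau$, after $T$ samples. \citet{cmc20}, abbreviated CMC below, determined the worst-case expected simple regret for this task under four assumptions on the shape of the sequence of means. Their four rates, recalled in Table~\ref{tab:rates}, are the main result of their paper.

Our purpose is to prove this result more simply. As far as we know, the proof of CMC is the only one available for the whole statement. Later work treats parts of the problem, and we compare with it under each theorem. We take two textbook inequalities for granted, both stated in Section~\ref{sec:prob}, and import no guarantee for any search or bandit algorithm.

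\paragraph{Vanilla, unstructured case \tbp.}
Uniform sampling is optimal here, and the content of the result is the lower bound, which CMC obtain by averaging Fano's inequality over a hypercube. We have no new idea to add in this case. We recast the argument as one inequality, Lemma~\ref{lem:lower}, from which each of the four lower bounds follows in a few lines.

\paragraph{Monotone constraint, \mtbp.}
This is a form of noisy binary search, for which there are two classical methods. One walks on a binary tree and backtracks \citep{feige94,karp07}, and is the one CMC develop. The other keeps multiplicative weights and queries their median \citep{horstein63,bz74,karp07,nowak11,gretta23}.
We use the second method, and observe that the simple regret of the median is at most twice the loss of the exponential weights forecaster in the same round. The usual regret bound for that forecaster then gives the rate. The same lines cover nearly monotone sequences and restricted sets of answers, which is what the next two cases need.

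\paragraph{Unimodal constraint, \utbp.}
CMC split the arms at an estimated peak, found by a black-box minimax algorithm such as MOSS \citep{audibert09}. They search both sides and then test whether the outputs can be trusted.
We keep the split. The test becomes unnecessary, since each side is monotone up to the error made on the peak. We replace the black box by a knockout tournament in the manner of \citet{feige94} and \citet{falahatgar17}, whose analysis is a telescoping sum.

\paragraph{Concave constraint, \ctbp.}
This is the most involved case. CMC shrink an interval over a logarithmic number of phases, each with its own threshold, precision and confidence level, and then choose among the phases by a separate decision rule.
Two observations remove this construction. First, the same tournament, started from random points, finds the peak of a concave function at rate $1/\sqrt T$. Second, the target rate allows a search among $(\log K)^{O(1)}$ candidates, and one ordinary bisection is accurate enough to produce them.

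\begin{table}[ht]
\centering
\def\arraystretch{1.7}
\begin{tabular}{c||c|c|c|c}
 & Unstructured & Monotone & Unimodal & Concave\\ \hline\hline
Regret & $\sqrt{\frac{K\log K}{T}}$ & $\sqrt{\frac{\log K}{T}}$ & $\sqrt{\frac{K}{T}}$ & $\sqrt{\frac{\log\log K}{T}}$\\ \hline
Cost of the peak & -- & -- & $\sqrt{\frac KT}$ & $\sqrt{\frac1T}$\\
Cost of the crossings & -- & $\sqrt{\frac{\log K}{T}}$ & $\sqrt{\frac{\log K}{T}}$ & $\sqrt{\frac{\log\log K}{T}}$
\end{tabular}
\caption{The four minimax rates of CMC and their decomposition in the present proof, up to constants.}
\label{tab:rates}
\end{table}

\paragraph{Organisation of the paper.}
Section~\ref{sec:prob} fixes the setting. Section~\ref{sec:rates} states the four theorems and compares the proofs with earlier ones. Section~\ref{sec:alg} gives the algorithms. Appendices~\ref{app:1}--\ref{app:4} prove one theorem each, lower bound first.

\section{Problem formulation}\label{sec:prob}

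A bandit problem $\nu$ consists of $K\ge3$ distributions $\nu_1,\dots,\nu_K$ on $[0,1]$, with means $\mu_1,\dots,\mu_K$. The threshold $\tau$ and the budget $T\ge 1$ are known. A strategy $\pi$, possibly randomised, pulls at most $T$ arms one after another, receives a fresh sample from each, and returns a classification $\hat Q\in\{-1,1\}^K$. The correct label $Q_k$ is $1$ if $\mu_k\ge\tau$ and $-1$ otherwise. The simple regret and its expectation are
\[
R_T=\max_{k:\ \hat Q_k\ne Q_k}|\mu_k-\tau|,\qquad \bR_T^{\nu,\pi}=\EE_\nu R_T,
\]
with $\max\emptyset=0$. We write $[K]=\{1,\dots,K\}$, $f_k=\mu_k-\tau$, $\mu^*=\max_k\mu_k$ and $x^+=\max(x,0)$. The number of pulls of arm $k$ is $N_k$.

\paragraph{Vanilla, unstructured case \tbp.} The class $\cB$ contains all problems.

\paragraph{Monotone case \mtbp.} The class $\cB_m$ contains those with $\mu_1\le\dots\le\mu_K$.

\paragraph{Unimodal case \utbp.} The class $\cB_u$ contains those with $\mu_1\le\dots\le\mu_{k^*}\ge\dots\ge\mu_K$ for some $k^*$.

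\paragraph{Concave case \ctbp.} The class $\cB_c\subset\cB_u$ contains those with $\mu_{k-1}+\mu_{k+1}\le2\mu_k$ for $1<k<K$.\footnote{The range printed in CMC is $1<k<K-1$, which leaves $\mu_K$ free. The rate is the same under that reading. The lower bound holds a fortiori, and for the upper bound one classifies arm $K$ separately with half of the budget, at a cost $O(1/\sqrt T)$.}

\paragraph{Minimax expected regret.} For a class $\tilde\cB$, let $\bR_T^*(\tilde\cB)=\inf_\pi\sup_{\nu\in\tilde\cB}\bR_T^{\nu,\pi}$. If $\tau\notin(0,1)$, a constant classification has no regret. We therefore assume $\tau\in(0,1)$ and put $\kappa=\min(\tau,1-\tau)$.

\paragraph{Two standard inequalities.} Hoeffding's lemma \citep{hoeffding63} says that if $\xi$ takes values in an interval of length $b$, then
\begin{equation}\label{eq:hoeffding}
\log\EE e^{\lambda\xi}\le\lambda\EE\xi+\lambda^2b^2/8\qquad\text{for all real }\lambda .
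\end{equation}
Let $\kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. Fix a strategy, two problems $\nu,\nu'$ with Bernoulli arms of means $\mu_k,\mu_k'\in(0,1)$, and an event $A$ determined by $\hat Q$. The chain rule and data processing for relative entropy give \citep[Lemma~1]{kaufmann16}
\begin{equation}\label{eq:change}
\kl\big(\PP_\nu(A),\PP_{\nu'}(A)\big)\le\sum_{k=1}^K\EE_\nu[N_k]\,\kl(\mu_k,\mu_k').
\end{equation}

\section{Minimax expected regret for \tbp, \mtbp, \utbp, \ctbp}\label{sec:rates}

The four theorems below are those of CMC. For $d=d(K)>0$, the notation $\bR_T^*(\tilde\cB)\asymp\sqrt{d/T}$ means that there is a universal constant $C$ such that, for all $K\ge3$, $T\ge1$ and $\tau\in(0,1)$,
\begin{equation}\label{eq:meaning}
\frac{\kappa}{64}\min\Big(1,\sqrt{d/T}\Big)\ \le\ \bR_T^*(\tilde\cB)\ \le\ C\min\Big(1,\sqrt{d/T}\Big).
\end{equation}
In particular both constants are universal for $\tau\in[1/4,3/4]$. The truncation at $1$ and a dependence of the lower bound on $\tau$ are implicit in CMC, whose hard problems on $[0,1]$ have a threshold at or near $1/2$. Both are unavoidable, since one of the two constant classifications has regret at most $\kappa$ on every problem.

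The rates are attained by the algorithms of Section~\ref{sec:alg}, which in the three structured cases differ from those of CMC. We do not treat the extensions to unbounded observations and to fixed confidence that CMC give in their appendices.

\begin{theorem}\label{thm:1}
$\bR_T^*(\cB)\asymp\sqrt{K\log K/T}$, and \Unif achieves the upper bound.
\end{theorem}

The proof is in Appendix~\ref{app:1}. The algorithm and the averaging over the hypercube are those of CMC. So are the families of hard problems in all four lower bounds, except that we space the concave family more widely, so that no answer is good for two of its members.

\begin{theorem}\label{thm:2}
$\bR_T^*(\cB_m)\asymp\sqrt{\log K/T}$, and \Search achieves the upper bound.
\end{theorem}

The proof is in Appendix~\ref{app:2}. CMC use seven lemmas to follow the distance from a random walk to a subtree of good nodes and to derive two tail bounds, which they then integrate. The variant of \citet{cmc21} bounds the probability of error in terms of the smallest gap, and gives no information when that gap is tiny.

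Closest to our argument are \citet{karp07} and \citet{gretta23}, who analyse median queries with multiplicative weights for monotone Bernoulli arms. The latter prove, by a potential function and martingale concentration, that a fraction of the visited intervals are good, and then screen these candidates. Such guarantees concern a prescribed precision and failure probability. On their own they bound the expected regret only by the sum of the two. Our analysis needs no notion of a good interval, no concentration and no screening. Its ingredients are classical: querying on both sides of the median \citep{bz74,nowak11}, the factor $2$ of the weighted majority vote \citep{lw94}, the regret bound for exponential weights \citep{fs97,cbl06}, and returning the decision of a random round \citep[see][]{bubeck09}.

\begin{theorem}\label{thm:3}
$\bR_T^*(\cB_u)\asymp\sqrt{K/T}$, and \Uni achieves the upper bound.
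\end{theorem}

The proof is in Appendix~\ref{app:3}. Sampling the survivors more in each round, so as to avoid a factor $\log K$, is the idea behind the tournaments of \citet{feige94} and \citet{falahatgar17} and the median elimination of \citet{evendar02}. In expectation it needs only a variance bound.

\begin{theorem}\label{thm:4}
$\bR_T^*(\cB_c)\asymp\sqrt{\log\log K/T}$, and \Con achieves the upper bound.
\end{theorem}

The proof is in Appendix~\ref{app:4}. Its Lemmas~\ref{lem:peak} and~\ref{lem:refine} take the place of two lemmas and eight auxiliary propositions in CMC. Lowering the threshold and searching on a geometric grid are both ideas of CMC, who apply them in every phase with a grid of ratio $2$. We apply them once, with a ratio close to $1$.

That a concave function of one variable can be maximised at rate $1/\sqrt T$ was proved by \citet{crta26}. They shrink an interval over many epochs, using geometric grids and a schedule of confidence levels. Their result also covers sub-Gaussian noise and gives tail bounds. We do not use it. Lemma~\ref{lem:peak} proves the bound in expectation for observations in $[0,1]$, by a single linear recursion. Selecting among randomly drawn arms is familiar from infinite-armed bandits \citep{cv15,aziz18}, and the representation of unimodal laws that we use is due to \citet{khinchin38}. We have not seen the contraction argument used for this purpose before.

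\section{Minimax optimal algorithms}\label{sec:alg}

Since $R_T\le1$, it is enough to prove the upper bound in~\eqref{eq:meaning} when $T/d$ exceeds a universal constant. We assume this whenever an upper bound is concerned, so that the integers $n$, $n_0$ and $M$ below are positive.

\subsection{Unstructured case \tbp}

\Unif pulls every arm $n=\lfloor T/K\rfloor$ times and declares arm $k$ above the threshold when its empirical mean $\hat\mu_k$ is at least $\tau$.

\subsection{Monotone case \mtbp}

A \emph{block} is a list of $N$ of the arms, $1\le N\le K$, relabelled $1,\dots,N$. The \emph{cut} $\theta\in[N+1]$ is the classification of the block that puts the arms $k\ge\theta$ above the threshold and the others below. We add two dummy arms $0$ and $N+1$, which return $\tau$ at no cost, so that $f_0=f_{N+1}=0$.

\Search keeps weights on a set $\Theta\subset[N+1]$ of at least two cuts. It samples the two arms next to the median cut, and favours the cuts that agree with what it sees. It uses at most $2n$ pulls.

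\begin{algorithm}[H]
\caption{$\Search(\Theta,n)$}
\begin{enumerate}
\item Let $p_1$ be uniform on $\Theta$ and let $\eta=\sqrt{2\log|\Theta|/n}$.
\item For $t=1,\dots,n$:
\begin{enumerate}
\item choose $\theta_t\in\Theta$ with $p_t(\{\theta\le\theta_t\})\ge1/2$ and $p_t(\{\theta\ge\theta_t\})\ge1/2$;
\item pull each arm $k\in B_t=\{\theta_t-1,\theta_t\}$ once, and call the sample $Y_{k,t}$;
\item set $\hat\ell_t(\theta)=\sum_{k\in B_t}(\tau-Y_{k,t})\ind_{\{k\ge\theta\}}$ and $p_{t+1}(\theta)\propto p_t(\theta)e^{-\eta\hat\ell_t(\theta)}$.
\end{enumerate}
\item Return $\hat\theta=\theta_t$, with $t$ drawn uniformly from $[n]$.
\end{enumerate}
\end{algorithm}

For the \mtbp we run $\Search([K+1],\lfloor T/2\rfloor)$ on the block of all arms.

\subsection{Unimodal case \utbp}

\paragraph{Tournaments.} In a \emph{duel} of length $n$, two entrants are pulled $n$ times each. Every sample $Y$ is replaced by a coin that shows $1$ with probability $Y$ and $0$ otherwise. The larger total wins, and ties are broken by a fair coin. Because of this replacement the totals are binomial, so the law of the outcome depends only on the two means.

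A \emph{tournament} with lengths $n_1,\dots,n_M$ places $2^M$ entrants in a fixed knockout bracket. Round $i$ consists of $2^{M-i}$ duels of length $n_i$, all with fresh samples, and the winners go on to the next round.

\paragraph{Sides.} The two \emph{sides} of an arm $m$ are the blocks $(1,2,\dots,m)$ and $(K,K-1,\dots,m+1)$. Both are listed in the direction of $m$. The second is ignored if $m=K$.

\begin{algorithm}[H]
\caption{\Uni}
\begin{enumerate}
\item Let $M=\lceil\log_2K\rceil$ and $n_0=\lfloor T/(48K)\rfloor$. Fill the $2^M$ places with arms, using every arm at least once.
\item Play the tournament with lengths $n_i=n_0\lceil(3/2)^i\rceil$. Let $m$ be the winner.
\item Classify each side of $m$ by \Search, with all its cuts and $n=\lfloor T/8\rfloor$.
\end{enumerate}
\end{algorithm}

The tournament uses $\sum_i2^{M-i+1}n_i\le4n_02^M\sum_{i\ge1}(3/4)^i\le24Kn_0\le T/2$ pulls. The two searches use at most $T/2$.

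\subsection{Concave case \ctbp}

\paragraph{Finding a crossing.} On a concave block, \Refine first bisects at a slightly lowered threshold. This gives an index $a$ which is meant to lie just before the crossing. It then calls \Search on a fine geometric grid starting at $a$. It uses at most $3n$ pulls.

\begin{algorithm}[H]
\caption{$\Refine(n)$}
\begin{enumerate}
\item Let $L=\lceil\log_2(K+1)\rceil$ and $s=L^2/\sqrt n$.
\item If $n<L$, set $a=1$. Otherwise start from $(b,a)=(0,N+1)$ and repeat the following until $b=a-1$, which takes at most $L$ steps. Pull arm $k=\lfloor(a+b)/2\rfloor$ a total of $\lfloor n/L\rfloor$ times. Set $a=k$ if the empirical mean is at least $\tau-s$, and $b=k$ if not.
\item Return the output of $\Search(\Theta,n)$, where
\[
\Theta=\{1,a,N+1\}\cup\Big(\big\{a+\lceil e^{j/L^2}\rceil:\ j=0,1,\dots,L^3\big\}\cap[N]\Big).
\]
\end{enumerate}
\end{algorithm}

\paragraph{Finding the peak.} To \emph{round} a real number $x\in[1,K]$ is to replace it by $\lfloor x+U\rfloor$, with a fresh $U$ uniform on $[0,1)$. To pull $x$ is to round it and pull the resulting arm. The sample then has mean $\mu(x)$, where $\mu(\cdot)$ is the piecewise linear interpolation of $(\mu_k)_k$. This is a concave function with maximum $\mu^*$. Real numbers can thus enter a tournament.

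\begin{algorithm}[H]
\caption{\Con}
\begin{enumerate}
\item Let $\beta=2.1$ and let $M$ be the largest integer with $168\beta^M\le T$. Draw $2^M$ entrants independently and uniformly from $[1,K]$.
\item Play the tournament with lengths $n_i=\lceil\beta^i\rceil$. Round the winner to an arm $m$.
\item Classify each side of $m$ by $\Refine(n)$, with $n=\lfloor T/12\rfloor$.
\end{enumerate}
\end{algorithm}

The tournament uses $\sum_i2^{M-i+1}n_i\le4\beta^M\sum_{j\ge0}(2/\beta)^j=84\beta^M\le T/2$ pulls. The two calls to \Refine use at most $T/2$.

Any $\beta\in(2,9/4)$ would do, with other constants. The condition $\beta>2$ makes the last rounds dominate the budget, and $\frac23\sqrt\beta<1$ will make them dominate the error.

\appendix

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}

We begin with the inequality behind all four lower bounds. Given $d>0$, put
\[
\epsilon=\frac\kappa8\min\Big(1,\sqrt{d/T}\Big),
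\]
so that the lower bound in~\eqref{eq:meaning} reads $\bR_T^*\ge\epsilon/8$. For $h\in[-1,1]^K$, let $\nu^h$ be the problem with Bernoulli arms of means $\tau+\epsilon h_k$, and write $\PP_h,\EE_h$ accordingly. The means of $\nu^h$ have the same shape as $h$. Call a finite set $V\subset[-1,1]^K$ \emph{separated} if, for any two distinct elements, there is a coordinate at which one is at least $1/2$ and the other at most $-1/2$.

\begin{lemma}\label{lem:lower}
Let $V$ be separated, and suppose that a strategy has expected regret at most $\epsilon/8$ on $\nu^h$ for every $h\in V$. Let $u(h,h')=\frac1T\sum_{k:\,h_k\ne h'_k}\EE_hN_k\in[0,1]$. Then
\begin{equation}\label{eq:lower}
\sum_{h\in V\setminus\{h'\}}e^{-d\,u(h,h')}\le\frac14\qquad\text{for every }h'\in V.
\end{equation}
\end{lemma}

\begin{proof}
Let $A_h$ be the event that $\hat Q$ has regret less than $\epsilon/2$ as an answer to $\nu^h$. These events are disjoint by separation, and $\PP_h(A_h)\ge3/4$ by Markov's inequality. Hence $\sum_{h\ne h'}\PP_{h'}(A_h)\le1/4$, and it suffices to show that $\PP_{h'}(A_h)\ge e^{-d\,u(h,h')}$ for $h\neq h'$.

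Any $p,q\in[\tau-\epsilon,\tau+\epsilon]$ satisfy $\kl(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{4\epsilon^2}{\kappa/4}\le\frac d{4T}$. With $x=\PP_h(A_h)\ge3/4$ and $y=\PP_{h'}(A_h)\le1/4$, inequality~\eqref{eq:change} therefore gives
\[
\frac d4\,u(h,h')\ge\kl(x,y)\ge\frac34\log\frac1y-\log2\ge\frac14\log\frac1y.\qedhere
\]
\end{proof}

To prove a lower bound for a class, it is now enough to exhibit a separated set of the right shape for which~\eqref{eq:lower} fails, whatever the strategy.

\begin{proposition}
The lower bound in~\eqref{eq:meaning} holds for $\cB$ with $d=K\log K$.
\end{proposition}

\begin{proof}
Take $V=\{-1,1\}^K$. Averaging~\eqref{eq:lower} over $h'$ and exchanging the sums gives an $h$ with $\sum_{h'\ne h}e^{-d\,u(h,h')}\le1/4$. But by Jensen's inequality, the $K$ vectors $h'$ that differ from $h$ in one coordinate already contribute $\sum_ke^{-d\,\EE_hN_k/T}\ge Ke^{-d/K}=1$.
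\end{proof}

\begin{proposition}
On $\cB$, \Unif has expected regret at most $\sqrt{\log(2K)/(2\lfloor T/K\rfloor)}$.
\end{proposition}

\begin{proof}
A misclassified arm has $|\mu_k-\tau|\le|\hat\mu_k-\mu_k|$. So for $\lambda>0$, by Jensen's inequality and~\eqref{eq:hoeffding},
\[
e^{\lambda\EE R_T}\le\sum_k\EE\big[e^{\lambda(\hat\mu_k-\mu_k)}+e^{-\lambda(\hat\mu_k-\mu_k)}\big]\le2Ke^{\lambda^2/(8n)}.
\]
Take $\lambda=\sqrt{8n\log(2K)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}

\begin{proposition}
The lower bound in~\eqref{eq:meaning} holds for $\cB_m$ with $d=\log K$.
\end{proposition}

\begin{proof}
Let $V$ consist of the $K+1$ nondecreasing vectors in $\{-1,1\}^K$. The sum in~\eqref{eq:lower} is at least $Ke^{-d}=1$.
\end{proof}

We prove the upper bound for an arbitrary block. Let $R(\theta)$ be the simple regret of the cut $\theta$ on the block, and define the \emph{defect} of the block as
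\[
\delta=\max_{1\le j\le k\le N}(\mu_j-\mu_k)\ge0 .
\]

\begin{proposition}\label{prop:search}
On a block of defect $\delta$, the output of $\Search(\Theta,n)$ satisfies
\begin{equation}\label{eq:search}
\EE R(\hat\theta)\le\delta+4\min_{\theta\in\Theta}R(\theta)+\sqrt{\frac{8\log|\Theta|}n}.
\end{equation}
If $\Theta$ contains all the cuts, then
\begin{equation}\label{eq:searchall}
\EE R(\hat\theta)\le5\delta+\sqrt{\frac{8\log(K+1)}n}.
\end{equation}
\end{proposition}

A monotone problem has $\delta=0$, so~\eqref{eq:searchall} with $n=\lfloor T/2\rfloor$ is the upper bound of Theorem~\ref{thm:2}.

\begin{proof}
Let $r_k(\theta)=f_k^+-f_k\ind_{\{k\ge\theta\}}$. This equals $|f_k|$ if $\theta$ misclassifies arm $k$ and $0$ otherwise, so $R(\theta)=\max_kr_k(\theta)$. Put $\ell_t(\theta)=\sum_{k\in B_t}r_k(\theta)\le2R(\theta)$, and write $\langle p,\ell\rangle=\sum_{\theta}p(\theta)\ell(\theta)$.

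\medskip\noindent\textbf{Step 1: The median pays at most twice the average.}
Arms $k<\theta_t$ have $f_k\le f_{\theta_t-1}+\delta$, and arms $k\ge\theta_t$ have $f_k\ge f_{\theta_t}-\delta$. Hence $R(\theta_t)\le\delta+\ell_t(\theta_t)$. All cuts $\theta\ge\theta_t$ classify arm $\theta_t-1$ as the cut $\theta_t$ does, and all cuts $\theta\le\theta_t$ classify arm $\theta_t$ as it does. Each of these two families has weight at least $1/2$, so $r_k(\theta_t)\le2\langle p_t,r_k\rangle$ for both $k\in B_t$. Therefore
\begin{equation}\label{eq:median}
R(\theta_t)\le\delta+2\langle p_t,\ell_t\rangle .
\end{equation}

\noindent\textbf{Step 2: Exponential weights.}
The values of $\hat\ell_t$ lie in an interval of length $2$. For any fixed $\theta\in\Theta$, telescoping and~\eqref{eq:hoeffding} give
\[
\frac{e^{-\eta\sum_t\hat\ell_t(\theta)}}{|\Theta|}
\le\big\langle p_1,e^{-\eta\sum_t\hat\ell_t}\big\rangle
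=\prod_{t=1}^n\big\langle p_t,e^{-\eta\hat\ell_t}\big\rangle
\le\exp\Big(-\eta\sum_t\langle p_t,\hat\ell_t\rangle+\frac{n\eta^2}2\Big).
\]
By the choice of $\eta$, this says $\sum_t\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(\theta)\big)\le\sqrt{2n\log|\Theta|}$. Given the past, the expectation of $\hat\ell_t$ is $\ell_t-\sum_{k\in B_t}f_k^+$. The last sum does not depend on the cut, so it cancels in the difference, and
\[
\frac1n\sum_{t=1}^n\EE\langle p_t,\ell_t\rangle\le2R(\theta)+\sqrt{\frac{2\log|\Theta|}n}.
\]
Averaging~\eqref{eq:median} over $t$ proves~\eqref{eq:search}.

For~\eqref{eq:searchall}, let $\theta$ be the first index in $[N+1]$ with $f_\theta\ge0$. This cut is correct on the arms $k<\theta$, and the arms $k\ge\theta$ have $f_k\ge-\delta$. So $R(\theta)\le\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:3}}\label{app:3}

\begin{proposition}
The lower bound in~\eqref{eq:meaning} holds for $\cB_u$ with $d=K$.
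\end{proposition}

\begin{proof}
Let $V$ consist of $h=(-1,\dots,-1)$ and the $K$ vectors obtained by changing one coordinate of $h$ to $1$. Some arm has $\EE_hN_k\le T/K$. For the corresponding $h'$ we get $e^{-d\,u(h,h')}\ge e^{-1}>1/4$.
\end{proof}

The upper bound rests on two simple facts, which also serve in the concave case.

\begin{lemma}\label{lem:facts}
(a) In a duel of length $n$ between given entrants, the mean of the winner falls short of the larger of the two means by at most $1/\sqrt n$ in expectation.

(b) In a unimodal problem, both sides of any arm $m$ have defect at most $\mu^*-\mu_m$.
\end{lemma}

\begin{proof}
(a) The shortfall is at most the sum of the absolute errors of the two empirical means. Each empirical mean has variance at most $1/(4n)$.

(b) If arm $j$ precedes arm $k$ in a side, then $k$ lies between $j$ and $m$. By unimodality $\mu_k\ge\min(\mu_j,\mu_m)$, so $\mu_j-\mu_k\le(\mu_j-\mu_m)^+\le\mu^*-\mu_m$.
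\end{proof}

\begin{proposition}
On $\cB_u$, \Uni has expected regret at most $C\sqrt{K/T}$ for a universal constant $C$.
\end{proposition}

\begin{proof}
Let $m_0$ be an entrant of mean $\mu^*$, and follow the path in the bracket from its place to the final. Let $m_i$ be the winner of the duel of round $i$ on this path, so that $m_M=m$. Since $m_{i-1}$ plays in that duel, Lemma~\ref{lem:facts}(a) gives
\[
\EE[\mu^*-\mu_m]=\sum_{i=1}^M\EE[\mu_{m_{i-1}}-\mu_{m_i}]\le\frac1{\sqrt{n_0}}\sum_{i\ge1}(2/3)^{i/2}\le\frac5{\sqrt{n_0}}.
\]
The regret is at most the sum of the regrets on the two sides. Applying~\eqref{eq:searchall} and Lemma~\ref{lem:facts}(b) conditionally on $m$,
\[
\EE R_T\le\frac{50}{\sqrt{\lfloor T/(48K)\rfloor}}+2\sqrt{\frac{8\log(K+1)}{\lfloor T/8\rfloor}}\le C\sqrt{\frac KT}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:4}}\label{app:4}

\begin{proposition}
The lower bound in~\eqref{eq:meaning} holds for $\cB_c$ with $d=\log\log K$.
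\end{proposition}

\begin{proof}
Let $J=\lceil\log_4K\rceil$, and let $V$ consist of the concave vectors $h^0,\dots,h^J$ given by
\[
h^j_k=\min\big(1,\ 2(k-1)4^{-j}-1\big).
\]
For $j<j'\le J$, the arm $k=1+4^j\le K$ has $h^j_k=1$ and $h^{j'}_k\le-1/2$, so $V$ is separated. The sum in~\eqref{eq:lower} is at least $Je^{-d}\ge1/\log4>1/4$.
\end{proof}

For the upper bound we treat the peak first and then the crossings.

\begin{lemma}\label{lem:peak}
On $\cB_c$, the arm $m$ chosen by \Con satisfies $\EE[\mu^*-\mu_m]\le600/\sqrt T$.
\end{lemma}

\begin{proof}
Let $x^*$ maximise $\mu(\cdot)$ and let $g=\mu^*-\mu(\cdot)$, a convex function with $g(x^*)=0$. Call a nonnegative function \emph{peaked} if it is nondecreasing on $[1,x^*]$ and nonincreasing on $[x^*,K]$. The survivors of round $i$ come from disjoint parts of the bracket, so they are independent and identically distributed. Let $q_i$ be their density, with $q_0$ uniform, and let $e_i=\int g\,q_i$.

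\medskip\noindent\textbf{Step 1: Every $q_i$ is peaked.}
By the symmetry of a duel, $q_i(x)=2q_{i-1}(x)v_i(x)$, where $v_i(x)$ is the probability that $x$ wins a duel of length $n_i$ against an opponent drawn from $q_{i-1}$. The total scored by $x$ is binomial with parameters $n_i$ and $\mu(x)$, and so increases stochastically with $\mu(x)$. Thus $v_i(x)$ is a nondecreasing function of $\mu(x)$, and $v_i$ is peaked. A product of peaked functions is peaked, and the claim follows by induction.

\medskip\noindent\textbf{Step 2: The better of two draws gains a factor $2/3$.}
Let $X$ have a peaked density. Realise $X$ as the abscissa of a uniform point under the graph of this density. Given the height of the point and the side of $x^*$ on which it falls, $X$ is uniform on an interval with $x^*$ as an endpoint. Hence $X=x^*+UZ$, with $U$ uniform on $[0,1]$ and independent of $Z$. This is Khinchin's representation.

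Take independent copies $(U_1,Z_1)$ and $(U_2,Z_2)$, and put $X_j=x^*+U_jZ_j$. Let $I$ be the index of the smaller $U_j$, and let $S=\max(U_1,U_2)$. Given $S$ and $I$, the ratio $U_I/S$ is uniform on $[0,1]$. So $X'=x^*+(U_I/S)Z_I$ has the law of $X$ and is independent of $S$. Since $X_I=(1-S)x^*+SX'$, convexity gives $g(X_I)\le S\,g(X')$. Therefore
\begin{equation}\label{eq:contract}
\EE\min\big(g(X_1),g(X_2)\big)\le\EE[S]\ \EE g(X')=\tfrac23\,\EE g(X).
\end{equation}

\noindent\textbf{Step 3: The recursion.}
By~\eqref{eq:contract} and Lemma~\ref{lem:facts}(a),
\[
e_i\le\tfrac23\,e_{i-1}+\beta^{-i/2}.
\]
As $e_0\le1$ and $20\sqrt\beta+1\le30$, induction gives $e_i\le30\beta^{-i/2}$. Rounding preserves the expected mean, so $\EE[\mu^*-\mu_m]=e_M$. Finally $168\beta^{M+1}>T$, whence $e_M\le30\sqrt{168\beta/T}\le600/\sqrt T$.
\end{proof}

\begin{lemma}\label{lem:refine}
On a block with concave means and defect $\delta$, the output of $\Refine(n)$ satisfies
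\[
\EE R(\hat\theta)\le5\delta+\frac{9+\sqrt{8\log(L^3+4)}}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: The bisection.}
Let $W$ be the largest absolute error among the empirical means computed in the bisection, with $W=0$ if $n<L$. There are at most $L$ of them, each based on at least $n/(2L)$ fresh samples. Summing their variances gives $\EE W^2\le L^2/(2n)$. Put $w=(W-s)^+$. Since $w\le W^2/(4s)$, we have $\EE w\le1/(8\sqrt n)$. Moreover,
\begin{equation}\label{eq:anchor}
f_{a-1}\le w\qquad\text{and}\qquad f_a\ge-s-W\ge-2s-w .
\end{equation}
Indeed, these inequalities are trivial for a dummy arm, and they hold when $n<L$ because then $a=1$ and $s>1$. In the remaining cases the empirical mean of arm $a-1$ was below $\tau-s$, and that of arm $a$ was at least $\tau-s$.

\medskip\noindent\textbf{Step 2: The grid contains a good cut.}
Let $z$ be the first index in $\{a,\dots,N+1\}$ with $f_z\ge0$. Every arm $k<z$ has $f_k\le w+\delta$: this follows from~\eqref{eq:anchor} if $k<a$, and $f_k<0$ if $a\le k<z$. If $z\in\{a,N+1\}$, then $z\in\Theta$ and $R(z)\le w+\delta$.

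Otherwise take $j=\lfloor L^2\log(z-a)\rfloor\le L^3$ and $\theta=a+\lceil e^{j/L^2}\rceil$. Then $(1-L^{-2})(z-a)\le\theta-a\le z-a$. So $\theta\in\Theta$, and $\theta=\alpha a+(1-\alpha)z$ for some $\alpha\in[0,L^{-2}]$. By concavity and~\eqref{eq:anchor},
\[
f_\theta\ge\alpha f_a+(1-\alpha)f_z\ge-\frac{2s+w}{L^2}\ge-\frac2{\sqrt n}-w .
\]
The arms $k\ge\theta$ have $f_k\ge f_\theta-\delta$, and the arms $k<\theta\le z$ have $f_k\le w+\delta$. In all cases, therefore,
\[
\min_{\theta\in\Theta}R(\theta)\le\delta+w+2/\sqrt n .
\]
Now apply~\eqref{eq:search} conditionally on the bisection, with $|\Theta|\le L^3+4$, and use the bound on $\EE w$.
\end{proof}

\begin{proposition}
On $\cB_c$, \Con has expected regret at most $C\sqrt{\log\log K/T}$ for a universal constant $C$.
\end{proposition}

\begin{proof}
Both sides of $m$ have concave means, and their defect is at most $\mu^*-\mu_m$ by Lemma~\ref{lem:facts}(b). Apply Lemma~\ref{lem:refine} to each side conditionally on $m$, and then Lemma~\ref{lem:peak}:
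\[
\EE R_T\le\frac{6000}{\sqrt T}+2\,\frac{9+\sqrt{8\log(L^3+4)}}{\sqrt{\lfloor T/12\rfloor}}.
\]
Since $L=\lceil\log_2(K+1)\rceil$ and $\log\log K\ge\log\log3>0$, this is at most $C\sqrt{\log\log K/T}$.
\end{proof}

\end{document}
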